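# A sharp moment condition for dating a non-parametric change in a linear model with dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardet and Maksaei (2026) estimate the time at which data leave a homoscedastic linear model in an unspecified way. They obtain a logarithmic rate for independent sub-exponential errors. We study how far this extends when the errors form a two-sided linear process. For a polynomial trend with bounded covariates free of periodic components, a single estimator has error $\mathcal O_{\mathbb P}(1)$ for every square-summable filter and all i.i.d. innovations with a moment of some order $q>2$. It requires neither $q$ nor any bound on the memory. For $q=2$, we construct a non-causal filter, invertible and exponentially decreasing, for which no estimator is consistent for all innovation laws, even if the filter and the regression parameter are known. Consistency is also impossible over the class of sub-exponential $\beta$-mixing martingale differences. In both counterexamples, a parametric change can still be dated within $\mathcal O_{\mathbb P}(1)$.

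*Keywords:* Change detection; Linear model; Linear process; Long memory; Impossibility result

## 1 Introduction

Suppose that $(Y_t,Z_t)_{1\le t\le N}$ is observed and that $Y_t=Z_t'\theta+\varepsilon_t$ up to an unknown time $n$. Afterwards an unknown sequence $\delta_1,\delta_2,\dots$ is added. Essentially all that is known about it is that $\delta_1^2+\dots+\delta_k^2$ eventually exceeds $Ck$, for some unknown $C>0$. Bardet (2025) studied the estimation of $n$ for Gaussian errors. Bardet and Maksaei (2026) treat i.i.d. sub-exponential errors and bound the error by an arbitrarily small power of $\log N$. For such errors, leaving the change unspecified costs almost nothing.

For a parametric change, the rate $\mathcal O_{\mathbb P}(1)$ survives dependence: see Bai and Perron (1998) and, for long memory, Lavielle and Moulines (2000). Ben Hariz *et al.* (2007) obtain it for a change between two arbitrary marginal laws, when correlations decay polynomially. The positive result closest to ours is due to Kley *et al.* (2024). They obtain $\mathcal O_{\mathbb P}(1)$ when a constant mean is followed by irregular means that all exceed it by a gap, under short-range dependence and a regularity condition on that gap.

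Less is possible without a rate of dependence. A single change between two stationary ergodic processes can be located consistently (Ryabko and Ryabko, 2010), but one cannot decide whether two such processes differ (Ryabko, 2010). Neither result covers the present model, where a change is known to exist and the data after it are not stationary.

We prove three results.

1. If the errors are a linear process whose i.i.d. innovations have a moment of order $q>2$, and the design satisfies Assumption D below, then $n$ can be estimated within $\mathcal O_{\mathbb P}(1)$. The same estimator works for all such errors, however slowly their covariances decay.
2. The condition $q>2$ cannot be replaced by $q=2$. For one fixed non-causal filter with short memory, no estimator of $n/N$ is consistent for all innovations with finite variance.
3. Independence of the innovations cannot be replaced by the martingale difference property, even with sub-exponential tails, $\beta$-mixing and the identity filter.

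The main construction is the filter in the second result. Since $(\delta_k)$ does not depend on $N$, an estimator may try to recognize a true change from the way it begins. Our filter defeats every such attempt. For each beginning in a suitable countable family, there are arbitrarily large innovations whose response starts in exactly that way, up to a small precursor.

Section 2 gives the assumptions and the estimator, Section 3 the results, and Section 4 the proofs.

## 2 Framework and assumptions

The design $(Z_t)_{t\ge1}$ is a known sequence in $\mathbb R^p$. The errors $(\varepsilon_t)_{t\in\mathbb Z}$ are strictly stationary and centered, with variance $\sigma^2\in(0,\infty)$. The first three assumptions are those of Bardet and Maksaei (2026).

**Assumption A:** *There are $\theta\in\mathbb R^p$ and a sequence $(\delta_k)_{k\ge1}$, independent of the errors and not depending on $N$, such that, with $\delta_k=0$ for $k\le0$,*
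$$Y_t=Z_t'\theta+\delta_{t-n}+\varepsilon_t,\qquad 1\le t\le N.$$

**Assumption B:** *For a constant $C>0$ and a finite random integer $k_0$, almost surely for all $k\ge k_0$,*
$$\Delta_k:=\sum_{i=1}^k\delta_i^2\ge Ck\qquad\text{and}\qquad\max_{i\le k}\delta_i^2\le\frac{\Delta_k}{2p}.$$

**Assumption C:** *$n=\lceil\tau N\rceil$ for a fixed $\tau\in(0,1)$.*

We call the errors *linear* if
$$\varepsilon_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j},\qquad\sum_ja_j^2<\infty,$$
where the innovations $\xi_j$ are i.i.d., centered and of finite variance. Every centered stationary Gaussian sequence with a spectral density has the law of such a process.

The next assumption does not appear in Bardet and Maksaei (2026). We use it only for the upper bound.

**Assumption D:** *$Z_t=(1,t,\dots,t^{d-1},X_t')'$ with $1\le d\le p$. If $d<p$, the covariates $X_t$ are bounded, the smallest eigenvalue of $m^{-1}\sum_{t\le m}X_tX_t'$ has a positive lower limit, and*
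$$\chi_m:=\max_{j\le m}\,\sup_\omega\Big\|\frac1m\sum_{t=1}^jX_te^{it\omega}\Big\|\xrightarrow[m\to\infty]{}0 .$$
*If $d=p$ we set $\chi_m=0$.*

This excludes periodic covariates. It holds for almost every realization of a bounded, centered, stationary ergodic sequence $(X_t)$ with a nonsingular covariance matrix and autocovariances tending to zero (see the proof of Lemma 4.2(i)).

For a real sequence $y$, write
$$I_k(y)=\sup_\omega\Big|\frac1k\sum_{t=1}^ky_te^{it\omega}\Big|,\qquad\nabla_hy_t=y_{t+h}-y_t .$$
Let $\Pi_my$ be the polynomial of degree less than $d$ fitted to $y_1,\dots,y_m$ by least squares, and let $L=\lfloor\sqrt N\rfloor$. For large $N$, the estimator is defined in three steps.

**Covariates.** Let $\hat\gamma$ be the coefficient of $X_t$ in the least squares regression of $Y_t$ on $Z_t$ over $t\le L$. Put $\tilde Y_t=Y_t-X_t'\hat\gamma$, or $\tilde Y_t=Y_t$ if $d=p$.

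**Trend.** For each power of two $m$ in $[d,N/(d+1)]$, put
$$T(m)=m^{-1/2}+\chi_L+\max_{1\le h\le m}I_m(\nabla_h^d\tilde Y).$$
Let $\hat m$ minimize $m/N+(N/m)^{2d+2}\,T(m)$, and let $\hat v$ be the minimal value. The residuals are $\hat\varepsilon_t=\tilde Y_t-\Pi_{\hat m}\tilde Y(t)$ for $t\le N$.

**Change-point.** Put $\hat\sigma^2=L^{-1}\sum_{t\le L}\hat\varepsilon_t^2$ and $S_t=\sum_{i=1}^t(\hat\varepsilon_i^2-\hat\sigma^2)$. With $g(x)=1/\log(e+1/x)$, define
$$\hat\rho(l)=\hat v+\max_{l\le j\le L}\big(I_j(\hat\varepsilon)+j^{-1/2}\big),\qquad\hat b(k)=g\big(\hat\rho(\lfloor\sqrt k\rfloor)\big),$$
$$\hat n=\max\big\{0\le t\le N:\ S_t-S_{t-k}\le k\,\hat b(k)\ \text{ for all }1\le k\le t\big\}.\tag{2.1}$$

**Remark 1.** If $\hat b$ were a constant $b$, then $\hat n$ would be the last minimizer of the penalized sum of squares $S_t-bt$, in the spirit of Bardet (2025). Here the penalty decreases with the distance to the candidate, at a speed read from the maximum of the periodogram. Keeping the largest interval accepted by a family of residual tests is a classical idea; see Spokoiny (1998).

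## 3 Convergence rate and impossibility results

**Theorem 3.1.** *Suppose that the errors are linear and that $\mathbb E|\xi_0|^q<\infty$ for some $q>2$. Under Assumptions A, B, C and D, the estimator (2.1) satisfies*
$$\hat n-n=\mathcal O_{\mathbb P}(1).$$

The result is asymptotic for each fixed model, and we make no claim about moderate sample sizes. The second inequality of Assumption B is not used in its proof.

For the lower bounds, fix any design and any $\theta$. An estimator is a sequence of measurable functions $\tilde\tau_N$ of $(Y_1,\dots,Y_N)$, which may depend on the design and on $\theta$. It is *consistent for the errors* $(\varepsilon_t)$ if $\tilde\tau_N\to\tau$ in probability for every $\tau$ and $(\delta_k)$ satisfying Assumptions A, B and C. No uniformity is required.

**Theorem 3.2.** *There is an exponentially decreasing sequence $(a_j^*)_{j\ge0}$, depending only on $p$, such that $\sum_ja_j^*z^j$ has no zero on the unit circle and no estimator is consistent for all the errors*
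$$\varepsilon_t=\sum_{j\ge0}a_j^*\,\xi_{t+j}\tag{3.1}$$
*with centered i.i.d. innovations of finite variance.*

*More precisely, suppose that $\tilde\tau_N$ is consistent for (3.1) whenever the innovations are sub-Gaussian. Then there are an innovation law with finite variance and integers $N_r\to\infty$ such that, for $\delta_k\equiv1$ and Lebesgue-almost every $\tau\in(0,1)$,*
$$\tilde\tau_{N_r}\xrightarrow[r\to\infty]{}0\quad\text{almost surely.}\tag{3.2}$$

**Theorem 3.3.** *Let $\mathcal M$ be the class of stationary $\beta$-mixing martingale difference sequences with a sub-exponential marginal law. No estimator is consistent for all errors in $\mathcal M$.*

*More precisely, suppose that $\tilde\tau_N$ is consistent for every finitely dependent member of $\mathcal M$. Then there are a member of $\mathcal M$ and integers $N_r\to\infty$ such that (3.2) holds for almost every $\tau$ when the $\delta_k$ are independent uniform signs.*

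**Remark 2.** The changes that are missed in (3.2) are parametric: the mean, or the variance, increases by one. A statistician who knows this can date them. Let $U_t=Y_t-Z_t'\theta$ in Theorem 3.2 and $U_t=(Y_t-Z_t'\theta)^2$ in Theorem 3.3. The overall average $\bar U$ converges to a value strictly between the means before and after the change. The ergodic theorem, applied in both directions from $n$, then shows that a minimizer of $\sum_{i\le t}(U_i-\bar U)$ equals $n+\mathcal O_{\mathbb P}(1)$. The failure in (3.2) is thus the cost of requiring consistency for every change allowed by Assumption B.

**Remark 3.** The filter (3.1) is non-causal. A large innovation then produces a gradual rise followed by a collapse, as in the bubble models of Gouriéroux and Zakoïan (2017). This allows the counterexample to satisfy the second inequality of Assumption B. We do not settle the case of causal filters with $q=2$.

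## 4 Proofs

Until the end of the proof of Theorem 3.1, its assumptions are in force. We normalize $\mathbb E\xi_0^2=1$, assume without loss of generality that $q\le3$, and put $\kappa=(q-2)/(q+2)$. The letter $K$ denotes constants that may depend on the model but not on $N$ or on running indices. Spectral measures live on $\mathbb R/2\pi\mathbb Z$, where $|x|$ is the distance to $0$. The spectral measure $\mu$ of $\varepsilon$ has a density.

We use three standard inequalities; see Petrov (1995) for the last two.

- *Maximal ergodic inequality:* if $(G_i)$ is stationary, then $\mathbb P(\sup_i|G_1+\dots+G_i|/i>x)\le\mathbb E|G_1|/x$.
- *Marcinkiewicz–Zygmund:* $\mathbb E|\sum c_j\xi_j|^q\le K(\sum c_j^2)^{q/2}$.
- *Berry–Esseen:* if $\sum c_j^2=1$, the Kolmogorov distance between $\sum c_j\xi_j$ and $\mathcal N(0,1)$ is at most $K\sum|c_j|^q$.

**Lemma 4.1.** *Let $k_1\ge1$. Suppose that*
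$$S_n-S_{n-k}<k\hat b(k)\quad\text{for }k_1\le k\le n,\tag{4.1}$$
$$S_{n+k}-S_n>k\hat b(k)\quad\text{for }k_1\le k\le N-n.\tag{4.2}$$
*Then $|\hat n-n|<k_1$.*

*Proof of Lemma 4.1.* By (4.2), $\hat n<n+k_1$. Since $\hat b$ is nonincreasing, the function $B(k)=k\hat b(k)$, with $B(0)=0$, is subadditive. Let $t$ minimize $S_t+B(n-t)$ over $0\le t\le n$. For $s<t$,
$$S_t-S_s\le B(n-s)-B(n-t)\le B(t-s),$$
so $\hat n\ge t$. Moreover $S_n-S_t\ge B(n-t)$, so (4.1) gives $n-t<k_1$. $\square$

**Lemma 4.2.** *Almost surely, (i) $I_k(\varepsilon)\to0$, and (ii) $\Delta_k^{-1}\sum_{i\le k}\delta_i\varepsilon_i\to0$.*

*Proof of Lemma 4.2.* (i) This is van der Corput's classical argument. Fix an integer $H$. In the definition of $I_k(\varepsilon)$, replace the $t$-th term by the average of the $H$ terms that follow it. The change is at most $2H\max_{t\le k+H}|\varepsilon_t|/k$, which tends to $0$ almost surely. The Cauchy–Schwarz inequality and the ergodic theorem then give
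$$\limsup_kI_k(\varepsilon)^2\le\lim_k\frac1{H^2}\sum_{h,h'\le H}\Big|\frac1k\sum_{t\le k}\varepsilon_{t+h}\varepsilon_{t+h'}\Big|=\frac1{H^2}\sum_{h,h'\le H}|\mathbb E\,\varepsilon_h\varepsilon_{h'}|.$$
The right side tends to $0$ as $H\to\infty$.

(ii) Condition on $(\delta_k)$. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'$ uses finitely many coefficients of the filter. Then $\mathbb E(\sum_{i\le k}\delta_i\varepsilon_i')^2=O(\Delta_k)$.

Fix $x>0$, and let $k_j$ be the first index with $\Delta_{k_j}\ge(1+x)^j$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\Delta_{k_j}^{-1}\sum_{i\le k_j}\delta_i\varepsilon_i'\to0$. For $k_j\le k<k_{j+1}$ we have $\Delta_k-\Delta_{k_j}\le x\Delta_k$. Apply the Cauchy–Schwarz inequality to $\sum_{i\le k_j}\delta_i\varepsilon''_i$ and to $\sum_{k_j<i\le k}\delta_i\varepsilon_i$. The ergodic theorem yields
$$\limsup_k\Delta_k^{-1}\Big|\sum_{i\le k}\delta_i\varepsilon_i\Big|\le C^{-1/2}\big((\mathbb E\,\varepsilon_0''^{\,2})^{1/2}+\sigma\sqrt x\big).$$
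This bound can be made arbitrarily small. $\square$

The next lemma shows that one quantity bounds both the periodogram from below and the fluctuations of the squares from above.

**Lemma 4.3.** *Let $\zeta_t=\sum_jc_j\xi_{t-j}$ with $\sum c_j^2\le4^d\sigma^2$, and let $\mu_\zeta$ be its spectral measure. Put*
$$w_k^2=\sup_\omega\mu_\zeta([\omega-1/k,\omega+1/k]),\qquad r_k=w_k+k^{-1/2},\qquad A_k=\Big|\frac1k\sum_{t=1}^k\zeta_t^2-\mathbb E\zeta_0^2\Big|.$$
*With $K$ independent of $(c_j)$, for all $k\ge1$, $y\in\mathbb R^k$ and $x>0$:*

*(a) $\mathbb E(\sum_{t\le k}y_t\zeta_t)^2\le Kk\,w_k^2\|y\|^2$;*

*(b) $\mathbb P\big(I_k(\zeta)+k^{-1/2}\le x\,r_k\big)\le Kx^\kappa$;*

*(c) $\mathbb EA_k\le Kr_k^\kappa$ and $\mathbb P(\sup_{j\ge k^2}A_j>x)\le Kr_k^\kappa/x$.*

*Proof of Lemma 4.3.* (a) We follow Gallagher (1967). The polynomial $f(x)=\sum_ty_te^{itx}$ satisfies
$$|f(x)|^2\le\int_{x-1/k}^{x+1/k}\big(k|f|^2+2|ff'|\big).$$
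Integrate against $\mu_\zeta$. Fubini's theorem, the Cauchy–Schwarz inequality and Parseval's identity give $\int|f|^2d\mu_\zeta\le6\pi k\,w_k^2\|y\|^2$.

(b) We may assume $x<1/2$. If $w_k\le k^{-1/2}$, the event is empty. Otherwise $r_k\le2w_k$, and we choose $\omega$ attaining the supremum that defines $w_k$. Then
$$\mathbb E\Big|\frac1k\sum_{t\le k}\zeta_te^{-it\omega}\Big|^2\ge\cos^2(1)\,w_k^2 .$$
So the real or the imaginary part of this average, call it $F$, has standard deviation at least $w_k/3$. By the Cauchy–Schwarz inequality, each coefficient of $F$ as a combination of the $\xi_j$ is at most $Kk^{-1/2}$ in modulus. The Berry–Esseen inequality gives
$$\mathbb P(|F|\le2xw_k)\le Kx+K(k^{-1/2}/w_k)^{q-2}.$$
The event in (b) requires both $|F|\le2xw_k$ and $k^{-1/2}\le2xw_k$. This proves (b).

(c) For $M>0$, let $\xi'_j$ be the centered version of $\xi_j\mathbf 1_{|\xi_j|\le M}$, and let $\zeta'_t=\sum c_j\xi'_{t-j}$. The Cauchy–Schwarz inequality gives $\mathbb E|\zeta_t^2-\zeta_t'^{\,2}|\le KM^{1-q/2}$.

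The sum $\sum_{t\le k}\zeta_t'^{\,2}$ is a quadratic form in the independent centered variables $\xi'_j$. Its matrix has the same Hilbert–Schmidt norm as the covariance matrix $\Gamma$ of $(\zeta_1,\dots,\zeta_k)$. By (a), its variance is at most
$$2\,\mathbb E\xi_0'^{\,4}\operatorname{tr}(\Gamma^2)\le KM^4\operatorname{tr}(\Gamma)\,\lambda_{\max}(\Gamma)\le KM^4k^2w_k^2 .$$
Hence $\mathbb EA_k\le K(M^2r_k+M^{1-q/2})$. The choice $M=r_k^{-2/(q+2)}$ proves the first claim.

Let $G_i$ and $G_i^*$ be the averages of $\zeta_t^2-\mathbb E\zeta_0^2$ and of its modulus over the $i$-th block of length $k$. Then
$$\sup_{j\ge k^2}A_j\le\sup_i\frac{|G_1+\dots+G_i|}{i}+\sup_{i\ge k}\frac{G^*_{i+1}}{i}.$$
The maximal ergodic inequality handles the first term. By the Marcinkiewicz–Zygmund inequality, the $\mathbb L^{q/2}$ norm of the second is at most
$$K\Big(\sum_{i\ge k}i^{-q/2}\Big)^{2/q}\le Kk^{-(q-2)/q}\le Kr_k^\kappa .$$
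Markov's inequality completes the proof. $\square$

The lowest frequencies of the errors are confounded with the trend. We therefore compare the residuals with the process $\zeta=\zeta^{(N)}$ obtained by setting the transfer function of $\varepsilon$ to zero on $[-1/N,1/N]$. It is linear with the same innovations, and its spectral measure is the restriction of $\mu$ to $\{|x|>1/N\}$.

**Lemma 4.4.** *We have $\hat v=o_{\mathbb P}(1)$,*
$$\max_{t\le N}|\hat\varepsilon_t-\delta_{t-n}-\zeta_t|\le\mathcal O_{\mathbb P}(1)\,\hat v\qquad\text{and}\qquad\max_{t\le N}|\varepsilon_t-\zeta_t|=o_{\mathbb P}(1).$$

*Proof of Lemma 4.4.* The normalized Gram matrices of $(t/m)^j$, $0\le j<d$, on $\{1,\dots,m\}$ are invertible for $m\ge d$ and converge to the Hilbert matrix. Their inverses are therefore bounded. In particular, for $d\le m\le N$,
$$\max_{t\le N}|\Pi_my(t)|\le K\Big(\frac Nm\Big)^{d-1}\Big(\frac1m\sum_{t\le m}\Pi_my(t)^2\Big)^{1/2}\le K\Big(\frac Nm\Big)^{d-1}\max_{t\le m}|y_t|.\tag{4.3}$$

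*Step 1: the covariates.* Let $\gamma$ be the true coefficient of $X_t$, let $\mathbf X$ be the matrix with rows $X_1',\dots,X_L'$, and let $\Pi$ be the projection of $\mathbb R^L$ on polynomials of degree less than $d$. For large $N$,
$$\hat\gamma-\gamma=\big(\mathbf X'(\mathrm{Id}-\Pi)\mathbf X\big)^{-1}\mathbf X'(\mathrm{Id}-\Pi)(\varepsilon_t)_{t\le L}.$$
Abel summation gives $\|\sum_{t\le L}(t/L)^jX_t\|\le2L\chi_L$, so $\|\Pi\mathbf X\|\le K\sqrt L\,\chi_L$. Thus the inverse above has norm $O(1/L)$. Also,
$$\mathbb E\Big\|\sum_{t\le L}X_t\varepsilon_t\Big\|^2=\int\Big\|\sum_{t\le L}X_te^{itx}\Big\|^2d\mu(x)\le\sigma^2L^2\chi_L^2.$$
It follows that $\Psi:=\max_{t\le N}|X_t'(\hat\gamma-\gamma)|=\mathcal O_{\mathbb P}(\chi_L)$. If $d=p$, put $\Psi=0$.

*Step 2: $\hat v$ tends to zero.* Let $T_0(m)=m^{-1/2}+\max_{h\le m}I_m(\nabla_h^d\varepsilon)$. By Lemma 4.2(i), almost surely,
$$T_0(m)\le m^{-1/2}+\frac{2^{d+1}}m\max_{k\le(d+1)m}kI_k(\varepsilon)\xrightarrow[m\to\infty]{}0.$$
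The operator $\nabla_h^d$ annihilates the trend. So, uniformly in $m\le n/(d+1)$,
$$|T(m)-\chi_L-T_0(m)|\le2^d\Psi,\qquad\text{and hence}\qquad T_0(m)+\Psi\le\mathcal O_{\mathbb P}(1)\,T(m).\tag{4.4}$$
For any fixed $u\in(0,\tau/(d+1))$, the power of two in $(uN/2,uN]$ shows that $\hat v\le u+o_{\mathbb P}(1)$. Therefore $\hat v=o_{\mathbb P}(1)$. Since $\hat m\le\hat vN$, we may work on the event $\hat m\le n/(d+1)$.

*Step 3: a lower bound for $T_0$.* Define the deterministic number $v\ge0$ by
$$v^2=\sup_\omega\int_{|x-\omega|\le1/N}\min(1,N|x|)^{2d}\,d\mu(x).$$
Take an arc attaining this supremum, and let $x^*$ be the maximum of $|x|$ on it. For $m\le N$, put $h=\min(m,\lfloor\pi/x^*\rfloor)\ge1$. On the arc, $|e^{ihx}-1|\ge2h|x|/\pi$.

If $h<m$, then $x^*>\pi/N$. In that case $|x|\ge(1-2/\pi)x^*$ on the arc and $h\ge\pi/(2x^*)$, so $h|x|\ge1/2$. Whether or not $h=m$, we obtain on the arc
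$$|e^{ihx}-1|\ge\frac m{\pi N}\min(1,N|x|).$$
Thus the process $\nabla_h^d\varepsilon$ has $w_m\ge(m/(\pi N))^dv$, and Lemma 4.3(b) gives
$$\mathbb P\big(T_0(m)\le y\,(m/N)^{d+1}v\big)\le K(ym/N)^\kappa,\qquad y>0.$$
The sum of these bounds over the powers of two $m\le N$ is at most $Ky^\kappa$. Hence, uniformly in such $m$,
$$v\le\mathcal O_{\mathbb P}(1)\,(N/m)^{d+1}\,T_0(m).\tag{4.5}$$

*Step 4: the residuals.* For $\zeta$ we have $w_N\le v$. Covering an arc by shorter arcs gives $w_m^2\le2(N/m)v^2$. Apply Lemma 4.3(a) to an orthonormal basis of polynomials on $\{1,\dots,m\}$. With (4.3), this yields
$$\mathbb E\max_{t\le N}|\Pi_m\zeta(t)|\le K(N/m)^dv.$$

Next let $\lambda=\varepsilon-\zeta$. Its spectral measure is the restriction of $\mu$ to $[-1/N,1/N]$, so $\mathbb E|\nabla_1^d\lambda_t|\le N^{-d}v$. Let $P$ be the polynomial of degree less than $d$ that interpolates $\lambda$ at $1,\dots,d$. Summing differences $d$ times gives
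$$\mathbb E\max_{t\le N}|\lambda_t-P(t)|\le N^{d-1}\sum_{t\le N}\mathbb E|\nabla_1^d\lambda_t|\le v .$$

Put $D_m=\max_{t\le N}|\varepsilon_t-\Pi_m\varepsilon(t)-\zeta_t|$. Since $\Pi_mP=P$, the last two displays and (4.3) give $\mathbb ED_m\le K(N/m)^dv$. Summing over the powers of two, $\mathbb E\sum_m(m/N)^{d+1}D_m\le Kv$. Together with (4.3), (4.4) and (4.5), this shows that
$$\max_{t\le N}|\hat\varepsilon_t-\delta_{t-n}-\zeta_t|\le D_{\hat m}+K\Big(\frac N{\hat m}\Big)^{d-1}\Psi\le\mathcal O_{\mathbb P}(1)\Big(\frac N{\hat m}\Big)^{2d+2}T(\hat m)\le\mathcal O_{\mathbb P}(1)\,\hat v.$$
Finally,
$$\mathbb E\max_{t\le N}|\lambda_t|\le\mathbb E|\lambda_1|+N\,\mathbb E|\nabla_1\lambda_1|\le2\mu([-1/N,1/N])^{1/2}\to0.\qquad\square$$

*Proof of Theorem 3.1.* Call an event depending on $l_0$ and $N$ *likely* if $\lim_{l_0\to\infty}\liminf_{N\to\infty}$ of its probability equals $1$. By Lemma 4.1, it suffices to show that (4.1) and (4.2), with $k_1=l_0^2$, are likely.

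By Lemma 4.4, $\hat\rho(l_0)\le\sup_{j\ge l_0}I_j(\varepsilon)+l_0^{-1/2}+o_{\mathbb P}(1)$. Lemma 4.2(i) then shows that
$$\{\hat\rho(l_0)\le x\}\ \text{ is likely, for every }x>0.\tag{4.6}$$

*After the change.* By the ergodic theorem and Lemma 4.2(ii), almost surely
$$\liminf_k\frac1k\sum_{i\le k}(\varepsilon_{n+i}+\delta_i)^2\ge\sigma^2+C.$$
The law of this sequence of averages does not depend on $N$. By Lemma 4.4 and Minkowski's inequality, it is therefore likely that $k^{-1}\sum_{i\le k}\hat\varepsilon_{n+i}^2\ge\sigma^2+C/2$ for all $l_0^2\le k\le N-n$. In the same way, $\hat\sigma^2\to\sigma^2$ in probability. With (4.6), this shows that (4.2) is likely.

*Before the change.* Let $r_l$ refer to $\zeta$, and for $l\le L$ put
$$\rho(l)=\max_{l\le j\le L}\big(I_j(\zeta)+j^{-1/2}\big),\qquad M(l)=\sup_{j\ge l^2}\Big|\frac1j\sum_{n-j<t\le n}\zeta_t^2-\mathbb E\zeta_0^2\Big|.$$
The three sequences $r_l$, $\rho(l)$ and $M(l)$ are nonincreasing. Moreover $\sup_Nr_l\to0$ as $l\to\infty$, because $\mu_\zeta\le\mu$ and $\mu$ has a density.

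Group the indices $l\in[l_0,L]$ according to the integer $i$ for which $2^{-i-1}<r_l\le2^{-i}$. At the first index of a group, apply Lemma 4.3(c) to the time-reversed process. At the last index, apply Lemma 4.3(b). Outside an event of probability $K2^{-i\kappa/2}$, every $l$ in the group satisfies
$$M(l)\le2^{-i\kappa/2}\qquad\text{and}\qquad\rho(l)\ge2^{-2i-1}.$$
The smallest $i$ that occurs tends to infinity with $l_0$, uniformly in $N$. So it is likely that
$$M(l)\le(2\rho(l))^{\kappa/4}\quad\text{for all }l_0\le l\le L.\tag{4.7}$$

We need three further bounds.

- By Lemma 4.3(b) and (c), $A_L=\mathcal O_{\mathbb P}(r_L^\kappa)\le\mathcal O_{\mathbb P}(1)\rho(L)^\kappa$.
- By Lemma 4.4 and $\hat v\le\hat\rho(l)$, we have $\rho(l)\le\mathcal O_{\mathbb P}(1)\hat\rho(l)$ uniformly in $l\le L$.
- By Lemma 4.4 and the maximal ergodic inequality for $|\zeta_t|$, replacing $\zeta_t^2$ by $\hat\varepsilon_t^2$ changes the averages over $[1,L]$ and over $(n-k,n]$ by at most $\mathcal O_{\mathbb P}(1)\hat v$, uniformly in $k\le n$.

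Suppose that (4.7) holds and that $\hat\rho(l_0)\le1$. Then, for all $l_0^2\le k\le n$,
$$\frac{S_n-S_{n-k}}k\le\mathcal O_{\mathbb P}(1)\,\hat\rho(\lfloor\sqrt k\rfloor)^{\kappa/4},$$
where the random factor depends neither on $k$ nor on $l_0$. Since $x^{\kappa/4}/g(x)\to0$ as $x\to0$, it follows from (4.6) that (4.1) is likely. $\square$

We turn to the lower bounds. Subtracting $Z_t'\theta$, we may take $\theta=0$. The errors are built in stages against a given estimator, as in Adams and Nobel (1998) and Ryabko (2010). The use of rare large values goes back to Bahadur and Savage (1956).

Put $Q=4p$. A *word* is a sequence $x=(x(1),\dots,x(\ell))$ of nonnegative integers, extended by zero outside $\{1,\dots,\ell\}$, and $\|x\|$ is its Euclidean norm. A finite or infinite word is *admissible* if, at each of its positions $j$,
$$\sum_{i\le j}x(i)^2\ge j\qquad\text{and}\qquad x(j)^2\le1+\frac1Q\sum_{i<j}x(i)^2.\tag{4.8}$$
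If $x$ is infinite and admissible and $|\delta_k|=\eta\,x(k)$ with $\eta>0$, then both inequalities of Assumption B hold, with $C=\eta^2$ and $k_0=Q$.

In the next lemma, $(s_t)$ and $(s'_t)$ are either both identically $1$ or both sequences of independent uniform signs. The random objects $\varepsilon'$, $s$, $s'$, $J$ and $\tau$ are independent.

**Lemma 4.5.** *Let $1/u\ge10$ be an integer and let $\eta=u^3$. Suppose that $\tilde\tau_N$ is consistent for the errors $\varepsilon'$. Then there is an admissible word $V^*$, of length at least $4Q$, with the following property.*

*Let $W$ be an admissible word of length $\ell$ that begins with $V^*$, and let $N$ satisfy*
$$\ell\le2\eta^2N,\qquad N\le\|W\|^2,\qquad\big(\max_jW(j)+1/\eta\big)^2\le\|W\|^2/Q.\tag{4.9}$$
*Let $(J_k)_{k\in\mathbb Z}$ be i.i.d. Bernoulli variables with parameter $\alpha=1-e^{-1/(u^2N)}$, and put*
$$H_t=\eta\sum_kJ_k\,W(t-k).$$
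*Let $\tau$ be uniform on $(0,1)$ and $n=\lceil\tau N\rceil$. Then, for the sample $Y_t=\varepsilon'_t+s_tH_t+s'_{t-n}\mathbf 1_{t>n}$, $1\le t\le N$,*
$$\mathbb P(\tilde\tau_N>2u)\le2u.$$

*Proof of Lemma 4.5. Step 1: choice of $V^*$.* This is a category argument, analogous to the locking sequences of Blum and Blum (1975). Let $\tau'$ be an independent exponential variable with mean $u^2$. For a word $x$ of length $N$, let $f(x)$ be the probability that $\tilde\tau_N>2u$ for the sample
$$\varepsilon'_t+\eta\,s_{t-n'}\,x(t-n'),\qquad1\le t\le N,\qquad n'=\lceil\tau'N\rceil.\tag{4.10}$$
Along the prefixes of an infinite admissible word, consistency and dominated convergence give
$$\limsup f\le\mathbb P(\tau'>u)=e^{-1/u}<u.$$
Suppose that every admissible word of length at least $4Q$ had a longer admissible extension $x$ with $f(x)>u$. Repeated extension of $(1,\dots,1)$ would then contradict this bound. So there is a word $V^*$, admissible and of length at least $4Q$, all of whose longer admissible extensions satisfy $f\le u$.

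*Step 2: the first pulse acts as a change.* Call $k$ a *mark* if $J_k=1$. Now let $n'$ be the first positive mark; it has the law of $\lceil\tau'N\rceil$. Let $\nu\in\{1,\dots,N\}$ be congruent to $n-n'$ modulo $N$. Since $n$ is uniform on $\{1,\dots,N\}$, so is $\nu$, and $\nu$ is independent of $J$. Define a random word of length $N$ by
$$x(j)=\Big|\sum_{k\ge0}J_{n'+k}W(j-k)+\eta^{-1}s_{n'+j}\,s'_{j-\nu}\mathbf 1_{j>\nu}\Big|.$$
This word is independent of $(n',\varepsilon')$. In the case of random signs, the variables $s_{n'+j}$ are independent of $J$, of $n$ and of the products $s_{n'+j}s'_{j-\nu}$. So $s_{n'+j}$ times the sign of the expression inside the modulus (taken as $1$ at zero) gives independent uniform signs, conditionally on $(n',x,\varepsilon')$. With these signs we obtain a sample whose conditional law given $x$ is that of (4.10).

Consider the following four events.

- There is a mark in $(-\ell,0]$.
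- Two marks in $[n',n'+N)$ are less than $\ell$ apart.
- $\nu<\ell$.
- $n\le n'$.

Their probabilities are at most $\ell\alpha$, $\ell\alpha(1+N\alpha)$, $\ell/N$ and $\mathbb En'/N\le u^2+1/N$. Since $N\alpha\le u^{-2}$ and $\ell/N\le2u^6$, these sum to at most $4u^2\le u$.

When none of them occurs, $Y$ coincides with the sample just constructed. Moreover $x$ begins with $W$, and its later entries are at most $\max_jW(j)+1/\eta$. By (4.9), $x$ is then a longer admissible extension of $V^*$, so $f(x)\le u$. The lemma follows. $\square$

*Proof of Theorem 3.2. Step 1: the filter.* The word $V^\circ=(1,\dots,1,2)$ of length $4Q$ is admissible. Choose a list $V_1,V_2,\dots$ of admissible words of length at least $4Q$ such that:

- every such word occurs infinitely often;
- $V_i=V^\circ$ for $i\le i_0$, with $i_0$ fixed below;
- the total length $\ell_i$ of $V_1,\dots,V_i$ is at most $(4Q+1)i$.

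This is possible because there are countably many words, and each may be preceded by as many copies of $V^\circ$ as needed.

Put $c_i=\lfloor\|V_i\|/\sqrt Q\rfloor\ge2$ and $R_i=c_1\cdots c_i$, with $R_0=1$. Starting from the empty word $W_0$, define by concatenation
$$W_i=(V_i,\ c_iW_{i-1}).$$
Since $1\le c_i^2\le\|V_i\|^2/Q$, induction shows that every $W_i$ satisfies (4.8). The sequence $W_i/R_i$ ends with $W_{i-1}/R_{i-1}$. We may therefore define $a^*$ by
$$(a^*_{\ell_i-1},\dots,a_1^*,a^*_0)=W_i/R_i\qquad\text{for all }i.$$

The block of $a^*$ with indices in $[\ell_{i-1},\ell_i)$ has Euclidean norm $\|V_i\|/R_i\le2\sqrt Q/R_{i-1}$. Consequently
$$0\le a_j^*\le4\sqrt Q\;2^{-j/(4Q+1)}\qquad\text{and}\qquad R_i^2\sum_{j\ge\ell_i}a_j^{*2}\le6Q.\tag{4.11}$$

If all the $V_i$ were equal to $V^\circ$, the transfer function would be
$$\frac{2+z+\dots+z^{4Q-1}}{2-z^{4Q}}.$$
The numerator is nonzero at $z=1$. Its product with $1-z$ is $2-z-z^{4Q}$, which has no other zero on the unit circle. This comparison filter shares its first $4Qi_0$ coefficients with $a^*$, and both obey the first bound in (4.11). For $i_0$ large, $\sum a_j^*z^j$ therefore has no zero on the unit circle. We fix such an $i_0$. From now on, $K$ depends only on $a^*$ and $p$.

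*Step 2: small perturbations.* All our innovations will contain an independent $\mathcal N(0,1)$ summand. Its contribution to the sample is a Gaussian vector $G$ whose covariance is at least $\min_{|z|=1}|\sum a_j^*z^j|^2$ times the identity. Condition on a pair $(U,h)$ of random vectors independent of $G$. The formula for the total variation distance between Gaussian translates gives
$$d_{TV}(G+U+h,\ G+U)\le K\,\mathbb E\|h\|.\tag{4.12}$$

*Step 3: the innovations.* We may assume that $\tilde\tau_N$ is consistent for all sub-Gaussian innovations, since otherwise there is nothing to prove. Let $\xi^{(0)}$ be i.i.d. $\mathcal N(0,1)$. At stage $r\ge1$, choose the reciprocal $u_r$ of an integer, with
$$u_1=1/10\qquad\text{and}\qquad u_r\le u_{r-1}/(2N_{r-1})\quad(r\ge2).\tag{4.13}$$
Apply Lemma 4.5 with $u=u_r$ to the errors (3.1) driven by $\xi^{(r-1)}$. Choose a large $i$ with $V_i=V^*$, and set $W=W_i$, $\ell=\ell_i$ and $N=N_r=R_i^2$.

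The conditions (4.9) hold for large $i$. The first holds because $\ell_i/R_i^2\to0$. The second holds because $\|W_i\|/R_i\ge\|V_1\|/c_1\ge1$. For the third, (4.8) gives $\max_jW(j)^2\le(Q+\|W\|^2)/(Q+1)$, and $\|W_i\|\to\infty$.

With new independent Bernoulli variables as in Lemma 4.5, put
$$\xi^{(r)}_t=\xi^{(r-1)}_t+\eta R_i\,(J_{t-\ell}-\alpha).$$
These innovations are again i.i.d., centered and sub-Gaussian. The added term has variance at most $\eta^2N\alpha\le u_r^4$. Its contribution to the errors (3.1) is $H_t+h_t$, where
$$h_t=-\eta\alpha R_i\sum_{j<\ell}a_j^*+\eta R_i\sum_{j\ge\ell}a_j^*\,(J_{t+j-\ell}-\alpha).$$
By (4.11) and $R_i^2=N$,
$$\mathbb E\sum_{t\le N}h_t^2\le K\eta^2\big((N\alpha)^2+N\alpha\big)\le Ku_r^2.\tag{4.14}$$

*Step 4: the limit.* Since $\sum_ru_r^4<\infty$, the variables $\xi^{(r)}_t$ converge in $\mathbb L^2$ to centered i.i.d. innovations with finite variance. By (4.13), the stages after $r$ add to the first $N_r$ errors a vector of expected norm at most $K\sqrt{N_r}\sum_{r'>r}u_{r'}^2\le Ku_r$.

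Take the limiting innovations, $\delta_k\equiv1$ and an independent uniform $\tau$. Lemma 4.5 with $s\equiv s'\equiv1$, together with (4.12) and (4.14), gives
$$\mathbb P(\tilde\tau_{N_r}>2u_r)\le Ku_r.$$
These bounds are summable, and $N_r\to\infty$ by (4.9). The Borel–Cantelli lemma and Fubini's theorem give (3.2) for almost every $\tau$. $\square$

*Proof of Theorem 3.3.* It suffices to prove the second statement. Start from i.i.d. $\mathcal N(0,1)$ errors $\varepsilon^{(0)}$, and choose $u_r$ as in (4.13). At stage $r$, apply Lemma 4.5 with random signs and $u=u_r$ to $\varepsilon^{(r-1)}$.

Let $W$ consist of $V^*$, then $Q/\eta^2$ entries equal to $1$, then $k$ entries equal to $1/\eta$. This word is admissible. Put $N=N_r=\|W\|^2$. As $k\to\infty$, we have $\ell/N\to\eta^2$ while $\max_jW(j)$ stays fixed. For large $k$, (4.9) therefore holds, and so do
$$\ell\alpha\le2u_r^4\qquad\text{and}\qquad\log\mathbb Ee^{H_0}\le\alpha\sum_j\big(e^{\eta W(j)}-1\big)\le2u_r^4.\tag{4.15}$$
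Using new independent signs and marks, put $\varepsilon^{(r)}_t=\varepsilon^{(r-1)}_t+s_tH_t$. This sequence is stationary, finitely dependent and sub-Gaussian. Its law is unchanged when the sign of any one coordinate is reversed, so it is a martingale difference sequence. The induction can therefore continue.

By (4.15), stage $r$ alters a given coordinate with probability at most $2u_r^4$. So $\varepsilon^{(r)}_t$ converges almost surely to a stationary sequence $\varepsilon_t$, and $\mathbb Ee^{|\varepsilon_0|}<\infty$. The limit keeps the invariance under sign changes, so it is a martingale difference sequence.

To check mixing, let $k\ge1$ and delete the negative marks at every stage. This turns $(\varepsilon_t)_{t\ge k}$ into a sequence independent of $(\varepsilon_t)_{t\le0}$. The probability that $(\varepsilon_t)_{t\ge k}$ is altered is at most the sum of $2u_r^4$ over the stages whose word is longer than $k$. The $\beta$-mixing coefficient at lag $k$ is at most twice this sum, and so tends to $0$. Thus $\varepsilon\in\mathcal M$.

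Finally, the stages after $r$ alter the first $N_r$ errors with probability at most $N_r\sum_{r'>r}2u_{r'}^4\le u_r$. For $\delta_k=s'_k$ and a uniform $\tau$, Lemma 4.5 gives $\mathbb P(\tilde\tau_{N_r}>2u_r)\le3u_r$. We conclude as in the previous proof. $\square$
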